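# Capacity Investment with Managerial Hurdles: A Cube-Root Cascade of Adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that learns its demand rate while adjusting capacity, and whose unit adjustment price rises by $\Delta$ after every adjustment. Qi, Ahn and Sinha (2017) introduced this managerial hurdle and analyzed two extremes: a prohibitive hurdle and none. We ask what the firm should do in between. We assume Poisson demand, continuous review, nonnegative adjustment prices and a positive Lipschitz prior density on a compact interval, and we let the market size $n$ grow.

For every fixed $\Delta>0$ we determine the minimum Bayes regret, per unit of market size, up to $o(n^{-1/2})$. It is a finite sum
$$\beta_1n^{-1/3}+\beta_2n^{-4/9}+\beta_3n^{-13/27}+\cdots,$$
with one explicit positive term for each adjustment that can pay for itself. Every policy that is optimal to this precision adjusts at times of order $n^{-1/3},n^{-1/9},n^{-1/27},\ldots$, each time to an explicit newsvendor quantile, for as long as the remaining gap is worth correcting. A rule that does not use the prior attains the whole expansion. Finally, if reversing an adjustment is costly, the minimum regret has order $n^{-1/2}+(\Delta^2\log(1/\Delta)/n)^{1/3}$ uniformly over small $\Delta\ge0$.

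*Subject classifications:* capacity investment; demand learning; managerial hurdles; multiple optimal stopping; asymptotic expansions.

## 1. Introduction

A manager who has just obtained approval for a capacity change will find the next request harder. Qi, Ahn and Sinha (2017), henceforth QAS, model this by adding $\Delta$ to the unit adjustment price after each change. They observe that the resulting dynamic program has a state-dependent fixed cost and is generally intractable. They therefore study $\Delta=0$ and a prohibitively large $\Delta$, while noting that practice mostly lies in between. For both extremes they construct heuristics with regret $O(n^{-1/3})$.

What does an intermediate hurdle cost, and how should the firm spend a sequence of increasingly expensive adjustments? We answer these questions for a continuous-review version of their model, with Poisson demand, a continuum of demand rates and no salvage revenue. Section 3 gives the assumptions.

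The answer comes from one recursion. Suppose that capacity misses the demand rate by $y$. Waiting until time $t$ costs about $|y|t$. Acting at time $t$ leaves an error of about $(nt)^{-1/2}$, which must be tolerated or corrected at a higher price. Balancing these costs leaves a new gap of order $(|y|/n)^{1/3}$. Iterating from $y\asymp1$ gives gaps of order $n^{-a_k}$, where
$$a_k=\tfrac12(1-3^{-k})=\tfrac13,\ \tfrac49,\ \tfrac{13}{27},\ \ldots$$

This informal argument is myopic, since each adjustment also changes the learning problem faced by later ones. Our main finding is that, for fixed $\Delta>0$, all these interactions together are worth only $o(n^{-1/2})$. The stagewise calculation therefore gives every term of the optimal regret above that order, with exact constants (Proposition 1). It also determines when and by how much every near-optimal policy adjusts (Proposition 2), and it yields a simple rule that attains the expansion (Proposition 3).

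We then let the hurdle shrink with the market size. If reversal is costly, the no-hurdle order $n^{-1/2}$ is attainable exactly when $\Delta=O(n^{-1/4}(\log n)^{-1/2})$ (Proposition 4).

Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 treat fixed and vanishing hurdles. Section 6 illustrates the constants and Section 7 concludes. All proofs are in the Supplement.

## 2. Literature Review

The cost structure, the hurdle and the benchmark used here are those of QAS. Their regret bounds are upper bounds on the order for the two extreme hurdles. Eberly and Van Mieghem (1997) establish control-band policies for costly reversible investment. Burnetas and Gilbert (2001) study Bayesian procurement when prices rise with time. Here prices rise with the firm's own actions.

Chen, Li, Qi and Wang obtain square-root regret, up to logarithmic factors, for joint capacity and pricing decisions. They also consider a hard limit on the number of adjustments. Our case $\Delta=0$ is in the spirit of their result; the new content of Proposition 4 is the dependence on $\Delta$.

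Recursively defined exponents arise in learning with few decision rounds (Perchet et al. 2016, Jacquillat and Li 2024). There the number of rounds determines the leading exponent. Here the leading exponent is $1/3$ for every fixed positive hurdle, and each further adjustment contributes at its own smaller order. Nguyen (2026) characterizes attainable rates of Bayesian tracking under a fixed movement charge, and Zhitlukhin (2020) solves a two-hypothesis test with costly revisions. In neither does the unit price escalate.

Methodologically, our stopping rule descends from the asymptotically pointwise optimal rules of Bickel and Yahav (1967), and the leading term of our expansion is a result of their type. Woodroofe (1981) proved higher-order optimality of such a rule for a single stopping time under squared-error loss. We treat a sequence of stopping times in which each decision's error becomes the next decision's cost of waiting. We know of no earlier expansion for a problem of this kind.

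## 3. General Model

**Demand.** Orders arrive as a Poisson process $N_t$ of rate $n\theta$ on $[0,T]$. The unknown $\theta$ has a positive Lipschitz prior density on a compact interval $I\subset(0,\infty)$. The rate estimate and its standard error are
$$\hat\theta_t=\frac{N_t}{nt},\qquad \sigma_t=\sqrt{\frac{\hat\theta_t}{nt}}.$$
A fixed leadtime only shifts profits in time, so $T$ denotes the horizon net of leadtime.

**Policies.** The capacity position is $nx(t)$, starting from $nx_0$. A policy $\mathbf x$ consists of stopping times $0=\tau_0\le\tau_1\le\cdots\le T$ and $\mathcal F_{\tau_k}$-measurable positions $x_k\in[0,M]$. Here $\mathcal F$ is generated by demand and any independent randomization, and $M>\max\{x_0,\max I\}$ is fixed. There are almost surely finitely many adjustments. For all indices $k$ after the last one, we set $\tau_k=T$ and $x_k=x_{k-1}$.

**Costs.** All costs are divided by $n$. If the $k$th adjustment has size $y$, it costs
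$$\psi_k(y)=(c_a+(k-1)\Delta)\,y^++(\gamma_a+(k-1)\Delta)\,y^-.$$
Profit accrues at the one-period rate of QAS, namely $p\theta-c_1E(D/(nd)-x)^+-c_0x$. Here $c_1>c_0>0$ are the outsourcing and overhead costs, $d>0$ is the fixed window over which capacity is pooled, and $D$ is Poisson with mean $n\theta d$.

This rate equals $(p-c_0)\theta-\rho(\theta-x)-\nu_n(\theta,x)$, where
$$\rho(y)=(c_1-c_0)y^++c_0y^-$$
is the mismatch cost and $\nu_n=\frac{c_1}{2}\big(E|D/(nd)-x|-|\theta-x|\big)$ is the cost of demand noise. Bounding the expected absolute value by the root mean square, as in Gallego (1992), gives
$$0\le\nu_n(\theta,x)\le\frac{Cn^{-1/2}}{1+\sqrt n\,|\theta-x|}.\tag{1}$$
Only (1) is used, so the results also hold for the fluid cost $\nu_n=0$. Throughout we assume
$$0\le c_a<(c_1-c_0)T,\qquad 0\le\gamma_a<c_0T.$$
Thus the first adjustment can pay for itself in either direction, and there is no salvage revenue.

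**Regret.** The benchmark knows $\theta$, faces no noise and adjusts at time zero. The regret of a policy is
$$R_n(\mathbf x)=E\Big[\int_0^T\big(\rho(\theta-x(t))+\nu_n(\theta,x(t))\big)dt+\sum_k\psi_k(x_k-x_{k-1})-\psi_1(\theta-x_0)\Big].$$
Let $R_n^*=\inf_{\mathbf x}R_n(\mathbf x)$. Dividing by the benchmark profit, a constant, gives the percentage regret used by QAS. We write $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $\log n$.

**Remark.** QAS use a single period length both for pooling capacity and for reviewing decisions, and they let it shrink like $n^{-1/3}$. The noise cost near $x=\theta$ is then itself of order $n^{-1/3}$, even if $\theta$ is known. We hold the pooling window fixed and allow continuous review in order to isolate the cost of learning. Our results concern this version of the model.

## 4. Capacity Investment with a Fixed Hurdle

Fix $\Delta>0$. Call a gap $y$ *open at stage $k$* if $\psi_k(y)<T\rho(y)$, so that closing it with the $k$th adjustment is cheaper than tolerating it throughout. This depends only on the sign of $y$. The last stage with an open sign is
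$$K=\big\lceil \max\{(c_1-c_0)T-c_a,\ c_0T-\gamma_a\}/\Delta\big\rceil .$$
Let $W_k(y)=\min\{\psi_k(y),T\rho(y)\}$. For a sign $s\in\{-1,1\}$ that is open at stage $k$, define
$$L_{k,s}(y)=W_{k+1}(y)-s\psi_k(s)\,y .$$
This is the extra cost of leaving a gap $y$ after the $k$th move, made in direction $s$. It is a newsvendor loss with $L_{k,s}(\pm1)>0$.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The function $\zeta\mapsto EL_{k,s}(Z-\zeta)$ has minimizer $z_{k,s}$ and minimum $\kappa_{k,s}$ given by
$$\Phi(z_{k,s})=\frac{W_{k+1}(1)-s\psi_k(s)}{W_{k+1}(1)+W_{k+1}(-1)},\qquad \kappa_{k,s}=\big(W_{k+1}(1)+W_{k+1}(-1)\big)\varphi(z_{k,s}).\tag{2}$$
For an open gap $y$ of sign $s$, put
$$S_k^*(y,\theta)=\big(2\theta\rho(y)/\kappa_{k,s}\big)^{1/3}.$$

**DEFINITION 1 (Cube-root cascade).** Draw $\theta$ from the prior and, independently, i.i.d. standard normal variables $Z_1,\ldots,Z_K$. Let $\bar y_0=\theta-x_0$. If $\bar y_{k-1}$ is open at stage $k$ and has sign $s$, set
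$$\bar t_k=\frac{\theta}{S_k^*(\bar y_{k-1},\theta)^2},\qquad \bar y_k=S_k^*(\bar y_{k-1},\theta)\,(Z_k-z_{k,s}).$$
Otherwise set $\bar t_k=\bar y_k=0$. Define $\beta_k=3E[\rho(\bar y_{k-1})\,\bar t_k]$.

A sign that is open at stage $K$ is open at every earlier stage. Hence the cascade reaches stage $K$ with positive probability, and $\beta_1,\ldots,\beta_K>0$.

### 4.1. Optimal Regret and Optimal Policy

**PROPOSITION 1 (Expansion of the optimal regret).** *In the model of Section 3, for every fixed $\Delta>0$,*
$$R_n^*=\sum_{k=1}^K\beta_k\,n^{-(1-3^{-k})/2}+\tilde O\big(n^{-(1+3^{-K})/2}\big).$$

Each term of the sum is of larger order than $n^{-1/2}$, and the remainder is of smaller order. With $s=\operatorname{sgn}(\theta-x_0)$, the first coefficient is
$$\beta_1=3E\big[(\kappa_{1,s}^2\,\theta\,\rho(\theta-x_0)/4)^{1/3}\big].$$
Equation (EC.5) gives the others in terms of fractional normal moments. Both $\beta_1$ and $\bar t_1$ are nondecreasing in $\Delta$, because $L_{1,s}$ is.

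The cascade also describes every near-optimal policy. Let $\mathcal G_k$ be the event that $\theta-x_{j-1}$ is open at stage $j$ for all $j\le k$.

**PROPOSITION 2 (Structure of near-optimal policies).** *Fix $\Delta>0$, and consider any sequence of policies with regret $R_n^*+o(n^{-a_K})$.*

*(i) For each $k\le K$, $P(\mathcal G_k\cap\{\tau_k=T\})\to0$. On $\mathcal G_k$, with $s=\operatorname{sgn}(\theta-x_{k-1})$,*
$$\frac{2\tau_k\,\rho(\hat\theta_{\tau_k}-x_{k-1})}{\kappa_{k,s}\,\sigma_{\tau_k}}\to1\quad\text{and}\quad\frac{x_k-\hat\theta_{\tau_k}}{\sigma_{\tau_k}}-z_{k,s}\to0\quad\text{in probability}.$$

*(ii) Jointly with $\theta$ and jointly over $k\le K$,*
$$\mathbf 1_{\mathcal G_k}\cdot\big(n^{3^{-k}}\tau_k,\ n^{a_k}(\theta-x_k)\big)\ \Rightarrow\ (\bar t_k,\bar y_k).$$

Suppose that both signs remain open at stage $k+1$. By (2), the limiting probability that the $k$th move overshoots the true rate is then
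$$\frac{\Delta}{c_a+\gamma_a+2k\Delta}.\tag{3}$$
Neither the prior nor the operating costs enter this expression.

### 4.2. Near-Optimal Heuristic and Performance Evaluation

Proposition 2(i) suggests adjusting when the estimated mismatch rate, multiplied by elapsed time, reaches half the newsvendor cost of acting now.

**Table 1. The cascade heuristic**

> Let $t_0=(\log n)^4/n$. For $k=1,\ldots,K$:
>
> 1. Wait for the first time $t\in[\max\{t_0,\tau_{k-1}\},T)$ at which $\hat\theta_t-x_{k-1}$ is open at stage $k$, with sign $s$, and $2t\,\rho(\hat\theta_t-x_{k-1})\ge\kappa_{k,s}\sigma_t$. If there is none, make no further adjustment.
> 2. Set $\tau_k=t$ and move to $x_k=\hat\theta_t+z_{k,s}\sigma_t$, truncated to $[0,M]$.

**PROPOSITION 3 (Asymptotic regret: Cascade heuristic).** *For every fixed $\Delta>0$ and every prior as in Section 3, the regret of the cascade heuristic has the expansion in Proposition 1. In particular, it is $R_n^*+o(n^{-1/2})$.*

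## 5. Capacity Investment with a Vanishing Hurdle

Proposition 1 gives the order $n^{-1/3}$ however small the fixed hurdle is. We now let $\Delta$ depend on $n$. Put
$$r=\big(\Delta^2\log(1/\Delta)/n\big)^{1/3},$$
with $r=0$ when $\Delta=0$. The next heuristic keeps the doubling schedule of QAS, but moves only as far as the edge of a confidence band.

**Table 2. The band heuristic**

> Let $H$ be a sufficiently large constant depending on $I$. At each time $t_i=2^{i-1}\max\{r,n^{-1/2}\}<T$, $i\ge1$:
>
> 1. Compute $q_i=\log(2+1/(\Delta+t_i))$ and $\varepsilon_i=H\sqrt{q_i/(nt_i)}$.
> 2. If the position is outside $[\hat\theta_{t_i}-\varepsilon_i,\hat\theta_{t_i}+\varepsilon_i]$, move to the nearest point of this interval, truncated to $[0,M]$.

**PROPOSITION 4 (Transition to no hurdle).** *In the model of Section 3, suppose that $c_a+\gamma_a>0$. There are positive constants $\Delta_0,c,C,n_0$ such that, for all $n\ge n_0$ and $\Delta\in[0,\Delta_0]$,*
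$$c\,(n^{-1/2}+r)\le R_n^*\le C\,(n^{-1/2}+r).$$
*The band heuristic attains the upper bound.*

Since $R_n^*$ is nondecreasing in $\Delta$, it has order $n^{-1/2}$ exactly when $\Delta=O(n^{-1/4}(\log n)^{-1/2})$.

## 6. Numerical Illustration

We evaluate (2) and (3) at the cost estimates in the automobile study of QAS: $c_a=4487$, $\gamma_a=448.7$, $c_0=181.1$, $c_1=362.2$ and $T=36$.

Under a prohibitive hurdle, $\kappa_{1,1}\approx3120$ and $\kappa_{1,-1}\approx5180$. Under the illustrative hurdle $\Delta=500$, both are about $918$, and the first move overshoots with limiting probability $8.4\%$. For every admissible prior, $\beta_1$ is then between $31\%$ and $45\%$ of its single-adjustment value.

Later terms separate slowly. At their scale $n=619{,}610$, the first three powers $n^{-a_k}$ exceed $n^{-1/2}$ by factors of $9.2$, $2.1$ and $1.3$. We make no claim about the finite-sample accuracy of the expansion.

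## 7. Conclusions

In a large Poisson market with continuous review, the intermediate-hurdle problem separates into a sequence of newsvendor problems linked by a cube root. This separation determines the optimal value to $o(n^{-1/2})$, together with the limiting times and sizes of the worthwhile adjustments. Salvage revenue, censored demand and nonstationary demand are not covered, and each may change the recursion.

---

# Supplement: Proofs

Throughout, $n$ is large. Positive constants $c,C$ may change from line to line and do not depend on $n$ or the policy. They may depend on $\Delta$, except in Section EC.4. Write
$$\Lambda=\log n,\qquad t_0=\Lambda^4/n,\qquad \delta=n^{-3^{-K}/2}\ge n^{-1/6}.$$
An event is *negligible* if its probability decays faster than every power of $n$.

## EC.1. Preliminaries

Let $Y_k=\sqrt n(\theta-x_k)$, so that $|Y_k|\le C\sqrt n$. Define
$$X_k=\rho(Y_{k-1})\tau_k+\sum_{j\ge k}\big[\psi_j(Y_{j-1}-Y_j)+\rho(Y_j)(\tau_{j+1}-\tau_j)\big]-W_k(Y_{k-1}).$$
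Since $W_1=\psi_1$,
$$\sqrt n\,R_n(\mathbf x)=EX_1+\sqrt n\,E\int_0^T\nu_n\,dt.\tag{EC.1}$$
At a fixed stage $k$, abbreviate $Y=Y_{k-1}$, $Y'=Y_k$ and $\tau=\tau_k$. For an open sign $s$, put $p_s=s\psi_k(s)$. Subtraction gives
$$\begin{aligned}X_k-X_{k+1}={}&(\rho(Y)-\rho(Y'))\tau+L_{k,s}(Y')\\&+[\psi_k(Y-Y')-p_s(Y-Y')]+[p_sY-W_k(Y)].\end{aligned}\tag{EC.2}$$
The first bracket is nonnegative, and it vanishes if $Y-Y'$ has sign $s$. The second vanishes if $Y$ has sign $s$.

**LEMMA EC.1 (Pathwise bounds).**

*(i) If the gap at time $t$ is $y$ and $k-1$ adjustments have been made, the remaining mismatch and adjustment costs total at least $\min\{\psi_k(y),(T-t)\rho(y)\}$.*

*(ii) $X_k\ge0$. If $Y$ is open, then $X_k\ge c\big(|Y|\tau+\min\{|Y|,|Y'|\}\big)$.*

*Proof.* (i) Take $y>0$; the other case is symmetric. Let $u\in[0,y]$ be the smallest positive part of the gap from $t$ on. All costs are nonnegative, so the total is at least $\psi_k(y-u)+(T-t)\rho(u)$. This is affine in $u$, so it is smallest at an endpoint.

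(ii) By (i), $X_k\ge\min\{\rho(Y)\tau+\psi_k(Y),T\rho(Y)\}-W_k(Y)$. This is nonnegative, and it is at least $c|Y|\tau$ when $Y$ is open. For open $Y$ of sign $s$, (EC.2) and $X_{k+1}\ge0$ also give $X_k\ge L_{k,s}(Y')-\rho(Y')\tau$. Hence $X_k\ge c|Y'|$ if $\tau$ is below a small constant. Otherwise $X_k\ge c|Y|$. ∎

Let $J_t=[\hat\theta_t-\Lambda\sigma_t,\hat\theta_t+\Lambda\sigma_t]$ and $\Omega=\{\theta\in J_t\text{ for all }t\in[t_0,T]\}$. The history at a stopping time $\tau\in[t_0,T]$ is *typical* if $P(\theta\notin J_\tau\mid\mathcal F_\tau)\le n^{-2}$.

**LEMMA EC.2 (Posterior estimates).** *The event $\Omega^c$ and the event of an atypical history are negligible, uniformly in $\tau$. On typical histories, with the subscript $\tau$ omitted:*

*(i) $c\le\hat\theta\le C$, and the posterior density of $\theta$ is at most $C\Lambda/\sigma$.*

*(ii) If $J\subset I$, the posterior density $f$ of $U=(\theta-\hat\theta)/\sigma$ satisfies $\int(1+u^2)|f(u)-\varphi(u)|\,du\le C\sigma$.*

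*Proof.* For each integer $m=nt\ge\Lambda^4-1$, Bernstein's inequality gives $|N_t-m\theta|\le\frac14\Lambda\sqrt{m\theta}$ except with probability $2e^{-c\Lambda^2}$. Take a union bound over $m\le nT+1$. Monotonicity of $N$ extends the estimate to all $t\in[t_0,T]$, with $\frac12$ in place of $\frac14$. This implies $\hat\theta_t\ge\theta/4$ and hence $\theta\in J_t$. Markov's inequality bounds the probability of an atypical history by $n^2P(\Omega^c)$.

On a typical history $J$ meets $I$. Since $\Lambda\sigma\le\sqrt{\hat\theta}/\Lambda$, it follows that $\hat\theta\asymp1$. Put $m=n\tau\asymp\sigma^{-2}$. The log likelihood at the bounded stopping time $\tau$ is $\lambda(\theta)=m(\hat\theta\log\theta-\theta)$.

(i) The maximizer of $\lambda$ on $I$ is within $\Lambda\sigma$ of $\hat\theta$. On an adjacent subinterval of $I$ of length $\sigma/\Lambda$, we have $|\lambda'|=m|\hat\theta-\theta|/\theta\le C\Lambda/\sigma$. There $\lambda$ is within $C$ of its maximum. The normalizing integral is therefore at least $c(\sigma/\Lambda)\exp(\max_I\lambda)$, which proves (i).

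(ii) The set of $u$ with $\hat\theta+\sigma u\in I$ contains $[-\Lambda,\Lambda]$. On this set,
$$\lambda(\hat\theta+\sigma u)-\lambda(\hat\theta)=-u^2/2+O(\sigma|u|^3).$$
The left side is also at most $-cu^2$, because $\lambda''\le-cm$ on $I$. The prior density, divided by its value at $\hat\theta$, is $1+O(\sigma|u|)$. So the unnormalized posterior density differs from $e^{-u^2/2}$ by at most $C\sigma(1+|u|^3)e^{-cu^2}$ on this set. The Gaussian tail beyond $\Lambda$ contributes $O(\sigma)$, since $\sigma\ge cn^{-1/2}$. Integrating and normalizing proves (ii). ∎

Next, let $g_{K+1}=0$, and let $g_k(y,\theta)=0$ if $y$ is not open at stage $k$. If $y$ is open with sign $s$, write $S^*=S_k^*(y,\theta)$ and define
$$g_k(y,\theta)=\tfrac32\kappa_{k,s}S^*+Eg_{k+1}\big(S^*(Z-z_{k,s}),\theta\big).\tag{EC.3}$$
Backward induction gives
$$g_k(y,\theta)=\sum_{j=1}^{K-k+1}b_{k,j,s}\,\theta^{a_j}|y|^{3^{-j}},\qquad s=\operatorname{sgn}y.\tag{EC.4}$$
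The coefficients vanish for signs that are not open. For open signs,
$$\begin{aligned}b_{k,1,s}&=3\big(\kappa_{k,s}^2\rho(s)/4\big)^{1/3},\\ b_{k,j+1,s}&=\big(2\rho(s)/\kappa_{k,s}\big)^{3^{-j-1}}\sum_{s'=\pm1}b_{k+1,j,s'}\,E\big[\big((s'(Z-z_{k,s}))^+\big)^{3^{-j}}\big].\end{aligned}\tag{EC.5}$$

The first term of (EC.3) equals $3\rho(y)\theta/S^{*2}$. Thus $g_1(y,\theta)$ is the expectation of $\sum_k3\rho(\bar y_{k-1})\bar t_k$ for the cascade started at $y$. Multiplying $y$ by $\sqrt n$ multiplies the $k$th summand by $n^{3^{-k}/2}$. Therefore $\beta_k=E[b_{1,k,s}\theta^{a_k}|\theta-x_0|^{3^{-k}}]$ with $s=\operatorname{sgn}(\theta-x_0)$, and
$$Eg_1(Y_0,\theta)=\sum_{k=1}^K\beta_k\,n^{3^{-k}/2}.\tag{EC.6}$$
Set $\Gamma_k=X_k-g_k(Y_{k-1},\theta)$. We will show that $E\Gamma_1\ge-\tilde O(\delta)$ for all policies, and that $E\Gamma_1\le\tilde O(\delta)$ for the cascade heuristic.

## EC.2. Analysis of One Stage

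Fix any policy and a stage $k\le K$. Evaluate $\hat\theta,\sigma,J,U$ and typicality at time $\max\{\tau_k,t_0\}$, and let $E_k$ denote conditional expectation at that time. The quantities
$$S=S_k=\sqrt n\,\sigma,\qquad \hat Y=\sqrt n(\hat\theta-x_{k-1}),\qquad \zeta=(x_k-\hat\theta)/\sigma$$
are known at that time, and
$$Y=\hat Y+SU,\qquad Y'=S(U-\zeta).$$
On typical histories $S\ge c$, and the conditional densities of $Y$ and $Y'$ are at most $C\Lambda/S$. "On $J$" means on the event $\{\theta\in J\}=\{|U|\le\Lambda\}$.

Call the stage *balanced* if its history is typical, $J\subset I$, $\hat Y$ is open, and
$$S\ge\Lambda^4,\qquad \Lambda^{-4}S^3\le|\hat Y|\le\Lambda S^3.$$
If $\tau\le t_0$ and the history is typical, then $S\asymp\sqrt n/\Lambda^2$, so $|\hat Y|<\Lambda^{-4}S^3$. Using $|\hat Y|\le C\sqrt n$, a balanced stage therefore satisfies
$$t_0<\tau=\hat\theta/S^2<T,\qquad \sigma\le C\Lambda^4/S^2,\qquad |Y/\hat Y-1|\le\Lambda^5/S^2\ \text{ on }J.\tag{EC.7}$$
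Let $\mathcal A_k$ be the event that stages $1,\ldots,k$ are balanced, with $\mathcal A_0$ the whole space. Let $\mathcal D_k=\mathcal A_{k-1}\setminus\mathcal A_k$. Both events are known at stage $k$, and
$$\Gamma_1=\sum_{k=1}^K\big[\mathbf 1_{\mathcal A_k}(\Gamma_k-\Gamma_{k+1})+\mathbf 1_{\mathcal D_k}\Gamma_k\big]+\mathbf 1_{\mathcal A_K}X_{K+1}.\tag{EC.8}$$

**LEMMA EC.3 (Small gaps are rare).** *Fix $\alpha\in(0,1]$. Then $E[\mathbf 1_{\mathcal A_k}(1+|Y_k|)^{-\alpha}]=\tilde O(n^{-\alpha3^{-k}/2})$ for $0\le k\le K$. For $k\ge1$ the same bound holds for $E[\mathbf 1_{\mathcal A_k}S_k^{-\alpha}]$.*

*Proof.* Suppose that $V$ has density at most $B/S$, with $B,S\ge1$. Splitting at $|V|=S$ gives $E(1+|V|)^{-\alpha}\le CBS^{-\alpha}\log(2+S)$. Taking $S=\sqrt n$ proves the case $k=0$. At a balanced stage, the same estimate gives $E_k(1+|Y_k|)^{-\alpha}=\tilde O(S_k^{-\alpha})$.

At such a stage we also have $1+|Y_{k-1}|\le3\Lambda S_k^3$ on $J$, so $S_k^{-\alpha}=\tilde O\big(E_k(1+|Y_{k-1}|)^{-\alpha/3}\big)$. Take expectations over $\mathcal A_k\subset\mathcal A_{k-1}$ and apply induction with $\alpha/3$. ∎

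**LEMMA EC.4 (Unbalanced stages).**
$$E[\mathbf 1_{\mathcal D_k}\Gamma_k]\ge E\big[\mathbf 1_{\mathcal D_k}|Y|^{1/3}\mathbf 1_{\{Y\text{ open}\}}\big]-\tilde O(\delta).$$

*Proof.* By (EC.4), $g_k(Y,\theta)+|Y|^{1/3}\mathbf 1_{\{Y\text{ open}\}}$ is at most
$$\bar g=C(1+|Y|)^{1/3}\mathbf 1_{\{Y\text{ open}\}}=O(n^{1/6}).$$
It suffices to show that $E[\mathbf 1_{\mathcal D_k}(\bar g-X_k)]\le\tilde O(\delta)$. Since $X_k\ge0$, we may discard atypical histories and the negligible event $\{\theta\notin J\}$. There are three cases.

*Case 1: $|\hat Y|<2\Lambda S$.* On $J$ we have $1+|Y|\le C\Lambda S$, so $\bar g\le h:=C(\Lambda S)^{1/3}$. By Lemma EC.1, $X_k<\bar g$ requires $\min\{|Y|,|Y'|\}\le Ch$. This has conditional probability at most $C\Lambda h/S$. Hence
$$E_k[(\bar g-X_k)\mathbf 1_{\{\theta\in J\}}]\le C\Lambda h^2/S\le C\Lambda^2(\Lambda S)^{-1/3}\le C\Lambda^2E_k(1+|Y|)^{-1/3}.$$
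By Lemma EC.3, this case contributes $\tilde O(n^{-3^{-k}/2})\le\tilde O(\delta)$.

In the remaining cases $|\hat Y|\ge2\Lambda S$, so $Y/\hat Y\in[\frac12,\frac32]$ and $\bar g\le C|\hat Y|^{1/3}$ on $J$. We may assume that $\hat Y$ is open, since otherwise $\bar g=0$ on $J$.

*Case 2: $|\hat Y|\notin[\Lambda^{-4}S^3,\Lambda S^3]$.* Suppose first that $|\hat Y|<\Lambda^{-4}S^3$. With conditional probability at least $\frac12$, both $\theta\in J$ and $\min\{|Y|,|Y'|\}\ge cS/\Lambda$. Thus $E_k[X_k\mathbf 1_{\{\theta\in J\}}]\ge cS/\Lambda\ge c\Lambda^{1/3}|\hat Y|^{1/3}$.

If instead $|\hat Y|>\Lambda S^3$, then $\tau=\hat\theta/S^2$, and $X_k\ge c|\hat Y|/S^2\ge c\Lambda^{2/3}|\hat Y|^{1/3}$ on $J$. In both situations the contribution is nonpositive.

*Case 3: $|\hat Y|\in[\Lambda^{-4}S^3,\Lambda S^3]$.* Then $S<\Lambda^4$ or $J\not\subset I$. If $S<\Lambda^4$, then $|Y|\le2\Lambda^{13}$ on $J$. So $\bar g=\tilde O((1+|Y|)^{-1/3})$, and Lemma EC.3 applies.

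If $J\not\subset I$, then $J$ contains an endpoint of $I$. Its length is $\tilde O(n^{-1/3})$, because $S=\tilde O(n^{1/6})$. The prior probability that $\theta$ is this close to an endpoint is $\tilde O(n^{-1/3})$. The contribution is therefore $\tilde O(n^{-1/6})\le\tilde O(\delta)$. ∎

At a balanced stage let $s=\operatorname{sgn}\hat Y$, and drop the subscripts of $L,z,\kappa$. Put
$$S^*=S_k^*(\hat Y,\hat\theta),\qquad w=|1-S^*/S|,\qquad v=|\zeta-z|,\qquad \omega=\min\{v,v^2\}.$$
Thus $w$ measures the error in timing and $v$ the error in the quantile.

**LEMMA EC.5 (Balanced stages).** *At a balanced stage:*

*(i) $E_k[\Gamma_k-\Gamma_{k+1}]\ge cS(w^2+\omega)-\tilde O(S^{-1})-CS^{-1/3}\mathbf 1_{\{k<K\}}$.*

*(ii) If $\zeta=z$ and $w\le\frac12$, then $E_k[\Gamma_k-\Gamma_{k+1}]\le CSw+\tilde O(S^{-1})$.*

*Proof.* With expectations over $Z$ only, define
$$F(S,\zeta)=\hat\theta\rho(\hat Y)/S^2+S\,EL(Z-\zeta)+Eg_{k+1}(S(Z-\zeta),\hat\theta).$$
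By (EC.3), $F(S^*,z)=g_k(\hat Y,\hat\theta)$. Let $\chi\ge0$ be the first bracket in (EC.2), which is known at stage $k$. We claim that
$$E_k[\Gamma_k-\Gamma_{k+1}]=\chi+F(S,\zeta)-F(S^*,z)+O\big(\Lambda^6(1+|\zeta|)/S\big).\tag{EC.9}$$
To see this, add $g_{k+1}(Y',\theta)-g_k(Y,\theta)$ to (EC.2). Then use (EC.4), (EC.7) and Lemma EC.2(ii) term by term.

- Replacing $(\rho(Y)-\rho(Y'))\tau$ by $\rho(\hat Y)\tau$ changes the expectation by at most $CS(1+|\zeta|)\tau\le C(1+|\zeta|)/S$.
- Replacing $\theta$ by $\hat\theta$ in the second argument of $g_{k+1}$ changes it by at most $C\sigma|U|(1+|Y'|)$. The expected change is $O(\sigma S(1+|\zeta|))$, and $\sigma S\le C\Lambda^4/S$.
- Both $L(S(u-\zeta))$ and $g_{k+1}(S(u-\zeta),\hat\theta)$ are at most $CS(1+|\zeta|)(1+|u|)$. Replacing $U$ by $Z$ in them also costs $O(\sigma S(1+|\zeta|))$.
- On $J$, the second bracket in (EC.2) vanishes, and
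$$|g_k(Y,\theta)-g_k(\hat Y,\hat\theta)|\le C|\hat Y|^{1/3}(\Lambda^5/S^2+\Lambda\sigma)\le C\Lambda^6/S.$$
Off $J$, these two terms contribute $O(n^{-3/2})$.

This proves (EC.9). We now compare the parts of $F$. Since $\hat\theta\rho(\hat Y)=\kappa S^{*3}/2$,
$$\frac{\hat\theta\rho(\hat Y)}{S^2}+\kappa S-\frac32\kappa S^*=\frac{\kappa(S-S^*)^2(2S+S^*)}{2S^2}\ge\kappa Sw^2.\tag{EC.10}$$
The second derivative of $\zeta\mapsto EL(Z-\zeta)$ is a positive multiple of $\varphi(\zeta)$. Hence $EL(Z-\zeta)\ge\kappa+c\omega$.

The last part of $F$ vanishes if $k=K$. Otherwise it is a finite sum, with bounded coefficients, of terms $S^\alpha E[((\pm(Z-\zeta))^+)^\alpha]$ with $0<\alpha\le\frac13$. These expectations are globally Lipschitz in $\zeta$, because $\sup_\zeta E|Z-\zeta|^{\alpha-1}<\infty$. Also $|S^\alpha-S^{*\alpha}|\le S^\alpha w$. So this part changes by at most $CS^{1/3}(w+v)$ between $(S,\zeta)$ and $(S^*,z)$.

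Combining these estimates with (EC.9) gives
$$E_k[\Gamma_k-\Gamma_{k+1}]\ge cS(w^2+\omega)-B(w+v)-C\Lambda^6/S,$$
where $B=CS^{1/3}\mathbf 1_{\{k<K\}}+C\Lambda^6/S$. Since $S\ge\Lambda^4$, we have $B/S\to0$ uniformly. Therefore
$$B(w+v)\le\tfrac c2S(w^2+\omega)+CB^2/S.$$
For $v\ge1$ this uses $B\le cS/2$. For $w$, and for $v<1$, it is the arithmetic–geometric mean inequality. Part (i) follows.

For (ii), $Y-Y'=\hat Y+Sz$ has sign $s$, so $\chi=0$. The identity in (EC.10) and the bound on the last part of $F$ give $F(S,z)-F(S^*,z)\le CSw$. ∎

## EC.3. Proofs for a Fixed Hurdle

**Proof of Propositions 1 and 3.**

*Lower bound for every policy.* Insert Lemmas EC.4 and EC.5(i) into (EC.8). By Lemma EC.3, $E[\mathbf 1_{\mathcal A_k}S_k^{-1}]=\tilde O(\delta)$ for $k\le K$, and $E[\mathbf 1_{\mathcal A_k}S_k^{-1/3}]=\tilde O(\delta)$ for $k<K$. Since $X_{K+1}\ge0$ and $\nu_n\ge0$, equations (EC.1) and (EC.6) give
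$$\sqrt n\,R_n(\mathbf x)\ge\sum_{k=1}^K\beta_kn^{3^{-k}/2}+c\sum_{k=1}^KE\Pi_k-\tilde O(\delta),\tag{EC.11}$$
where
$$\Pi_k=\mathbf 1_{\mathcal A_k}S_k(w_k^2+\omega_k)+\mathbf 1_{\mathcal D_k}|Y_{k-1}|^{1/3}\mathbf 1_{\{Y_{k-1}\text{ open}\}}\ge0.$$

*Behavior of the heuristic on $\Omega$.* On $\Omega$ the truncation to $[0,M]$ is inactive. At stage $k$, write $S(t)=\sqrt{\hat\theta_t/t}$ and $\hat Y(t)=\sqrt n(\hat\theta_t-x_{k-1})$. The trigger in Table 1 says that $\hat Y(t)$ is open and $S(t)\le S_k^*(\hat Y(t),\hat\theta_t)$. It implies $S(t)^3\le C(|Y|+\Lambda S(t))$. Hence any adjustment satisfies
$$S_k\le C(|Y_{k-1}|^{1/3}+\Lambda^{1/2}),\qquad |Y_k|\le C\Lambda S_k.\tag{EC.12}$$
There are at most $K$ adjustments, so we also have
$$X_k\le C\max_{j\ge k-1}|Y_j|.\tag{EC.13}$$

Suppose that $k-1$ adjustments have been made and $|Y|\ge\Lambda^6$. By (EC.12), $\hat Y(t)$ has the sign of $Y$ at any trigger time. If $Y$ is not open, there is thus no further adjustment, and $X_k=T\rho(Y)-W_k(Y)=0$.

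If $Y$ is open, put $S_\circ=S_k^*(Y,\theta)\asymp|Y|^{1/3}$ and $t_\circ=\theta/S_\circ^2$. By (EC.12), there is no trigger before time $ct_\circ$. For $t\in[ct_\circ,2t_\circ]$ we have $\sigma_t\le CS_\circ/\sqrt n\le C/S_\circ^2$. Both $\hat\theta_t/\theta$ and $\hat Y(t)/Y$ are then $1+O(\Lambda/S_\circ^2)$, so
$$\frac{S(t)}{S_k^*(\hat Y(t),\hat\theta_t)}=\sqrt{t_\circ/t}\,\big(1+O(\Lambda/S_\circ^2)\big).$$
This time interval lies in $(t_0,T)$, since $cn^{-1/3}\le t_\circ\le C\Lambda^{-4}$. For $k\ge2$ it lies after $\tau_{k-1}$, since $S_{k-1}\ge c|Y|/\Lambda\ge c\Lambda^3S_\circ$. The adjustment therefore occurs at time $t_\circ(1+O(\Lambda/S_\circ^2))$, with
$$S\asymp|Y|^{1/3},\qquad |\hat Y|\asymp S^3,\qquad w\le C\Lambda/S^2,\qquad \zeta=z.\tag{EC.14}$$

*Upper bound for the heuristic.* All terms in (EC.8) are now $O(\sqrt n)$, so negligible events can be ignored. Also $X_{K+1}=0$.

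On $\mathcal A_k\cap\Omega$, the gap $Y$ is open and $|Y|\ge\Lambda^8/2$, so (EC.14) holds. The conditions on $w$ and $\zeta$ are known at stage $k$, and within $\mathcal A_k$ they fail only on a negligible event. Lemmas EC.5(ii) and EC.3 give
$$E[\mathbf 1_{\mathcal A_k}(\Gamma_k-\Gamma_{k+1})]\le\tilde O(\delta).$$

On $\mathcal D_k$ we use $\Gamma_k\le X_k$. Outside negligible events there are three possibilities.

- (a) $|Y|\le\Lambda^{13}$. By (EC.12) and (EC.13), $X_k=\tilde O(1)=\tilde O((1+|Y|)^{-1})$. Lemma EC.3 bounds the contribution by $\tilde O(\delta)$.
- (b) $|Y|>\Lambda^{13}$ and $Y$ is not open. Then $X_k=0$.
- (c) $|Y|>\Lambda^{13}$ and $Y$ is open. By (EC.14), the stage can be unbalanced only because $J\not\subset I$. As in Case 3 of Lemma EC.4, this has probability $\tilde O(n^{-1/3})$. Both brackets in (EC.2) vanish, so $X_k-X_{k+1}=\tilde O(S)=\tilde O(n^{1/6})$. By (EC.12) and (EC.13), $X_{k+1}=\tilde O(n^{1/6})$ as well. The contribution is $\tilde O(n^{-1/6})$.

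Thus $E\Gamma_1\le\tilde O(\delta)$.

It remains to bound the noise cost. By (1),
$$\sqrt n\int_0^T\nu_n\,dt\le C\sum_{j=0}^K(1+|Y_j|)^{-1}.$$
On $\mathcal A_j$, the $j$th term is covered by Lemma EC.3. Otherwise some $\mathcal D_k$ with $k\le j$ occurs. In cases (a) and (b) the term is $\tilde O((1+|Y_{k-1}|)^{-1})$, which the same lemma covers. Case (c) has probability $\tilde O(n^{-1/3})$. So the expected sum is $\tilde O(\delta)$.

By (EC.1) and (EC.6), the heuristic has regret at most $\sum_k\beta_kn^{-a_k}+\tilde O(\delta/\sqrt n)$. Together with (EC.11), this proves both propositions. ∎

**Proof of Proposition 2.** Write $m_k=n^{3^{-k}/2}$. By (EC.11) and Proposition 1, $E\Pi_k=o(m_K)$, and hence $E\Pi_k=o(m_k)$.

We prove by induction on $k$ that $P(\mathcal G_k\triangle\mathcal A_k)\to0$, and that (i) and (ii) hold through stage $k$, jointly with convergence of the indicators $\mathbf 1_{\mathcal G_j}$. The case $k=0$ is trivial, with $\mathcal G_0$ the whole space.

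By the induction hypothesis, $Y_{k-1}/m_{k-1}$ has an atomless limit law on $\mathcal G_{k-1}$. On $\mathcal G_k$, the ratio $|Y_{k-1}|^{1/3}/m_k$ is therefore bounded away from zero and infinity in probability. The second part of $\Pi_k$ now gives $P(\mathcal G_k\cap\mathcal D_k)\to0$. Conversely, $\mathcal A_k\cap\Omega\subset\mathcal G_k$ by (EC.7). Thus $P(\mathcal G_k\triangle\mathcal A_k)\to0$.

On $\mathcal A_k\cap\Omega$ we have $S^*/S_k^*(Y_{k-1},\theta)\to1$ uniformly, so $S^*$ has exact order $m_k$ in probability. With $u=S/S^*$, we have $Sw^2=S^*(u-1)^2/u$. The first part of $\Pi_k$ therefore gives $u\to1$, and then $\zeta-z\to0$, in probability on $\mathcal A_k$. The first ratio in (i) equals $u^{-3}$, and $\tau_k<T$ on $\mathcal A_k$. This proves (i).

By Lemma EC.2(ii), the conditional law of $U$ on $\mathcal A_k$ converges uniformly to the standard normal law in total variation. Moreover, $\theta=\hat\theta+o_P(1)$. For $j<k$, the variable $Y_j/m_j$ differs from the known quantity $\sqrt n(\hat\theta-x_j)/m_j$ by $S_kU/m_j=o_P(1)$. The earlier stopping times are also known. Hence $U$ is asymptotically independent of $\theta$ and of all earlier scaled variables. The identities $\tau_k=\hat\theta/S^2$ and $Y_k=S(U-\zeta)$ now give the recursion in Definition 1. ∎

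## EC.4. Proof for a Vanishing Hurdle

**Proof of Proposition 4.** Constants in this section do not depend on $\Delta$. Lemma EC.2 involves no costs, so it remains available. Let $Q=X_1/\sqrt n\ge0$. By (1),
$$EQ\le R_n(\mathbf x)\le EQ+Cn^{-1/2}.$$
Choose $\eta\in(0,1)$ and $\Delta_0\in(0,\frac12]$ so that $\psi_2\le(1-\eta)T\rho$ whenever $\Delta\le\Delta_0$.

*Lower bound of order $n^{-1/2}$.* Lemma EC.1(i), applied with $(1-\eta)\rho$ in place of $\rho$, gives $Q\ge\eta\int_0^T\rho(\theta-x(t))\,dt$. With probability tending to one, the history at $T$ is typical and $J_T\subset I$. Lemma EC.2(ii) then gives $P(|\theta-x(t)|\ge\sigma_T/2\mid\mathcal F_T)\ge\frac12$ for every $t$. Hence $EQ\ge cn^{-1/2}$.

*Lower bound of order $r$.* We may assume $r\ge n^{-1/2}$. Then $\Delta\ge n^{-1/3}$ and $t_0\le r\le\eta T$. Write $y_k=\theta-x_k$ and $s=\operatorname{sgn}y_0$.

Lemma EC.1(i) gives $Q\ge c|y_0|\tau_1$. If $P(\tau_1>r)\ge\frac12$, this yields $EQ\ge cr$, because the prior density is bounded.

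Otherwise, with probability at least $\frac13$, we have $\tau_1\le r$, a typical history at time $r$, and $J_r\subset I\setminus\{x_0\}$. Condition on such a history. The position $x_1$ is known, the sign $s$ is constant on $J_r$, and $\sigma=\sigma_r\asymp(nr)^{-1/2}\le n^{-1/4}$. Applying Lemma EC.1(i) just after the first adjustment gives
$$Q\ge\psi_1(y_0-y_1)+\psi_2(y_1)-\psi_1(y_0)\ge\Delta(sy_1)^++(c_a+\gamma_a)(sy_1)^-.$$
On $J_r$ write $sy_1=\sigma(sU-\xi)$, where $\xi$ is known. Let $q=\frac12\sqrt{\log(1/\Delta)}$, and note that $q+2\le\Lambda$.

- If $\xi\le-q$, the event $sU\in[0,1]$ has conditional probability at least $\frac14$. On it, $Q\ge\Delta q\sigma$.
- If $\xi>-q$, the event $sU\in[-q-2,-q-1]$ has conditional probability at least $\varphi(q+2)-C\sigma\ge c\Delta^{1/4}\ge c\Delta q$. Here we used $\varphi(q+2)\ge ce^{-q^2}$ and $\Delta^{1/4}\ge n^{-1/12}$. On this event, $Q\ge(c_a+\gamma_a)\sigma$.

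Since $\Delta q=\frac12\sqrt{nr^3}$, both cases give $EQ\ge cr$.

*Upper bound.* For the band heuristic, let $y_i$ be the gap after review $i$. Put $e_i=|\hat\theta_{t_i}-\theta|$ and $o_i=(e_i-\varepsilon_i)^+$. With $m=nt_i\ge\sqrt n$, Bernstein's inequality gives
$$P(e_i>u/\sqrt m)\le2\exp(-c\min\{u^2,u\sqrt m\}),$$
where $c$ depends only on $I$. Choose $H$ with $cH^2\ge1$. Since $\sqrt m\ge H\sqrt{q_i}$ for large $n$, integration over $u\ge H\sqrt{q_i}$ yields
$$Eo_i\le Ce^{-q_i}(nt_i)^{-1/2}\le C(\Delta+t_i)(nt_i)^{-1/2}.$$
Also $E|y_i|\le\varepsilon_i+Ee_i\le C\varepsilon_i$ for $i\ge1$, and $\varepsilon_i\le2^{-(i-1)/2}\varepsilon_1$. Since $t_1\ge r$, we have $\Delta\varepsilon_1\le Cr^{3/2}t_1^{-1/2}\le Cr$. We bound the three parts of $EQ$ in turn.

First, the expected mismatch cost is at most
$$Ct_1+C\sum_it_i\varepsilon_i\le Ct_1+Cn^{-1/2}\sum_i\sqrt{t_i\log(2+1/t_i)}\le C(r+n^{-1/2}).$$

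Second, a move at review $i$ overshoots $\theta$ by at most $o_i$. Hence
$$\psi_1(y_{i-1}-y_i)+\psi_1(y_i)-\psi_1(y_{i-1})\le(c_a+\gamma_a)o_i.$$
Summing over $i$, the expected cost of all moves at the base prices exceeds $E\psi_1(y_0)$ by at most $C\sum_iEo_i\le C(\Delta\varepsilon_1+n^{-1/2})$.

Third, the expected hurdle surcharge is at most
$$\Delta\sum_{i\ge2}(i-1)\big(E|y_{i-1}|+E|y_i|\big)\le C\Delta\varepsilon_1.$$

Adding the three parts gives $EQ\le C(r+n^{-1/2})$. ∎
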